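# Combinatorial Clock Auctions with Perfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far machine learning (ML) can improve a combinatorial clock auction. The ML-powered auction of Soumalias et al. (2024) chooses its prices using learned models of the bidders' values. We give the auctioneer the true values instead, and keep only two rules: each round posts one anonymous vector of item prices, and every winner receives a bundle that she demanded. For $m$ items in unit supply and general monotone values, we prove that the worst-case efficiency of $K$ rounds is at most $5(K/m)^{1/3}$. Thus every fixed efficiency target requires $\Omega(m)$ rounds, even when there is nothing to learn. We then show that this bound is tight up to a constant factor for $m^{5/8}\log_2 m\le K\le m$. With $c\ge2$ copies of each item, the worst-case efficiency is $\Theta(1/\min\{m,\sqrt{cm}\})$ for every number of rounds, and it tends to $1/(m+1)$ as $c\to\infty$. The previous impossibility bound was $1/2$. Our efficiency guarantees assume that clock bids are raised to true values, and that values are generic or ties are broken favorably.

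## 1 Introduction

In a *combinatorial clock auction (CCA)* (Ausubel, Cramton, and Milgrom 2006), the auctioneer repeatedly posts item prices, and each bidder names her favorite bundle. Such a question is a *demand query (DQ)*. The final allocation is assembled from the bids of all rounds. Rounds are expensive, so a central design goal is to reach high efficiency with few of them.

A round serves two purposes. It informs the auctioneer about the bidders, and it collects bids that she may later accept. Good predictions can replace the information, but the bids must still be collected. Since all bidders face the same prices, the prices that elicit the right bundle from one bidder may elicit the wrong bundle from all others. In this paper, we determine how much this costs.

### 1.1 ML-Powered Demand Queries

Brero, Lahaie, and Seuken (2019) used Bayesian learning to speed up price discovery. Soumalias et al. (2024) introduced ML-CCA, which trains a neural network on each bidder's responses and posts prices that come close to clearing the predicted market. If linear clearing prices exist, exact models find them immediately. However, such prices often fail to exist. In the largest domain tested by those authors they never do, and efficiency after 100 rounds is about 93%. This raises the question of what better models, or a better price rule, could achieve.

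The closest prior result that we know of is due to Soumalias et al. (2025, Theorem 3.2). They give instances in which no set of DQs yields efficiency above $1/2+\varepsilon$, even if bidders report their true values for all demanded bundles. This leaves three questions open: (i) whether $1/2$ is the true limit, (ii) whether there is any obstacle for items in unit supply, where $m$ well-chosen rounds always give full efficiency, and (iii) how the attainable efficiency depends on the number of rounds.

### 1.2 Our Contributions

Let $E_c(K,m)$ be the worst-case efficiency of a perfectly informed $K$-round clock auction with $m$ items, $c$ copies of each, and any number of bidders with monotone values. This benchmark allows raised clock bids and favorable tie-breaking (Section 2.2). We make the following contributions.

1. We construct explicit markets showing that $E_1(K,m)\le5(K/m)^{1/3}$ (Section 3). The construction tolerates small perturbations of the values. A supplementary round with $Q$ profit-max bids per bidder only replaces $K$ by $K+Q$ in the bound.
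2. We prove the matching guarantee $E_1(K,m)=\Omega((K/m)^{1/3})$ for $m^{5/8}\log_2m\le K\le m$ (Section 4). Hence, for $m^{-1/9}\le\eta\le1$, worst-case efficiency $\eta$ takes $\Theta(\eta^3m)$ rounds. For smaller $K$ we only prove $E_1(K,m)=\Omega(\sqrt{K/m})$, so a gap remains there.
3. For $c\ge2$ and every $K$, including $K=\infty$, we prove that $E_c(K,m)=\Theta(1/\min\{m,\sqrt{cm}\})$ and that $E_c(K,m)\to1/(m+1)$ as $c\to\infty$ (Section 5). The case $m=1$ recovers the earlier bound of $1/2$.

### 1.3 Further Related Work

Nisan and Segal (2006) and Blumrosen and Nisan (2009) proved communication and query lower bounds for combinatorial auctions. Paul Tosta, Arnold, and Brero (2026) showed that greedy Bayesian price rules can waste many rounds. These results rest on the auctioneer's ignorance, whereas ours hold with full information.

Feldman, Gravin, and Lucier (2015) proved strong impossibility results for a single price vector at which *every* bidder must receive a demanded bundle. A clock auction has more freedom, since it can reject bids and combine rounds. Bousquet et al. (2016) bounded the efficiency of particular ascending price rules, while we optimize over all price sequences.

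Our construction builds on the classical use of projective planes to separate fractional from integral matchings (Füredi 1981). Our guarantee uses the nibble method of Rödl (1985), applied to fractional matchings as in Kahn (1996). We reweight by survival probabilities in the manner of Ford et al. (2018). We prove the packing lemma that we need in full.

### 1.4 Practical Considerations and Incentives

Like Soumalias et al. (2024), we assume truthful bidding and allow prices to rise and fall. Under this assumption, our impossibility results apply to every ML model, price rule and payment rule. They are worst-case statements and do not bound the efficiency in any particular spectrum domain. Our guarantees concern the existence of good prices. We make no claim about computing them quickly, and we have not optimized constants.

## 2 Preliminaries

### 2.1 Formal Model

There is a set $N$ of $n$ bidders, and there are $m$ items with $c$ copies each. The bundle space is $\mathcal X=\{0,\dots,c\}^m$. Bidder $i$ has a nondecreasing value function $v_i:\mathcal X\to\mathbb R_{\ge0}$ with $v_i(0)=0$. At prices $p\in\mathbb R^m_{\ge0}$, her demand set is
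$$D_i(p)=\arg\max_{x\in\mathcal X}\{v_i(x)-\langle p,x\rangle\}.$$
For $c=1$, we identify bundles with sets and write $p(S)$ for the price of $S$.

An allocation $a=(a_i)_{i\in N}$ is *feasible* if it uses at most $c$ copies of each item. Its *winners* are the bidders with $a_i\ne0$, and its welfare is $V(a)=\sum_iv_i(a_i)$. We fix a welfare-maximizing feasible allocation $a^*$ and assume $V(a^*)>0$. The *efficiency* of $a$ is $V(a)/V(a^*)$.

For $\Gamma\subseteq N$ and $y\in\mathcal X$, let $\mathrm{LP}(\Gamma,y)$ be the program
$$\max_{\lambda\ge0}\ \sum_{i\in\Gamma,\,x\in\mathcal X}\lambda_{i,x}v_i(x)\quad\text{s.t.}\quad\sum_x\lambda_{i,x}=1\ \ (i\in\Gamma),\qquad\sum_{i,x}\lambda_{i,x}\,x\le y .$$
Its dual minimizes $\langle p,y\rangle+\sum_{i\in\Gamma}\max_x\{v_i(x)-\langle p,x\rangle\}$ over $p\ge0$ (cf. Bikhchandani and Ostroy 2002). For the whole market, this is the clearing objective of ML-CCA. By complementary slackness, optimal solutions $\lambda$ and $p$ satisfy
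$$\lambda_{i,x}>0\ \Longrightarrow\ x\in D_i(p).\tag{1}$$

### 2.2 The Perfectly Informed Clock Auction

**Definition 1 (Elicitable Allocations).** A feasible allocation $a$ is *$K$-elicitable* if there are price vectors $p^1,\dots,p^K$ such that every winner $i$ has $a_i\in D_i(p^r)$ for some $r$. Let $V_K$ be the largest welfare of such an allocation. We define
$$E_c(K,m)=\inf\ V_K/V(a^*),$$
where the infimum is over all $n$ and all value profiles. For $K=\infty$, any number of price vectors is allowed.

No $K$-round auction that awards only demanded bundles can exceed welfare $V_K$. This covers the CCA and ML-CCA with clock bids alone, and also with *raised clock bids*, where bidders report their true values for the bundles they demanded.

Conversely, an auctioneer who knows the values attains $V_K$ with raised clock bids if ties are broken in her favor. For generic values, she does not need this help.

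**Lemma 1 (Ties).** *For all value profiles outside a finite union of hyperplanes, the prices in Definition 1 can be chosen so that every winner $i$ has $D_i(p^r)=\{a_i\}$ for some $r$.*

*Proof.* See Appendix A. ∎

We will use two simple facts. First, for $c=1$, giving any set $S$ to a single bidder is 1-elicitable: price $S$ at zero and all other items prohibitively. In particular, $E_1(m,m)=1$. Second, if $a$ is $Z$-elicitable, then
$$V(a)\le\max\{1,Z/K\}\,V_K\le(1+Z/K)\,V_K.\tag{2}$$
To see this, assign each winner to one round in which she demands her bundle, and keep the $K$ most valuable rounds.

## 3 A Market That Needs Linearly Many Rounds

In this section, $c=1$. We construct a market with two kinds of valuable bundles. Each round can contribute only one bundle of the first kind to the final allocation. Each bundle of the second kind blocks many other bidders.

### 3.1 The Construction

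Fix integers $d,n\ge1$ and $\varepsilon\in(0,1]$, and put $\delta=\varepsilon2^{-d}$. The items form $n$ disjoint *regions*. Each region is a copy of $\mathbb F_2^{2d+1}\setminus\{0\}$.

**Definition 2 (Pieces and Packages).** A *piece of depth* $\ell\in\{0,\dots,d\}$ consists of the nonzero vectors of a linear subspace of codimension $\ell$ in one region. Its *weight* is $2^{-\ell}$. It is *thin* if $\ell=d$ and *thick* otherwise.

A *package* $A$ is a union of pieces from distinct regions whose weights sum to 1. We write $\#A$ for its number of pieces. A package is *thin* if all of its pieces are thin, and *thick* otherwise.

Put $g(A)=1+\delta\cdot\#A$. Since $\#A\le2^d$, we have $1+\delta\le g(A)\le1+\varepsilon$. The reference value function is
$$\bar v(S)=\max\{g(A):A\subseteq S\text{ is a package}\},$$
with $\bar v(S)=0$ if $S$ contains no package. It is monotone, and every whole region is a package.

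Packages have two useful properties.

- **(P1)** Disjoint packages use disjoint sets of regions. Indeed, two subspaces of dimension at least $d+1$ in $\mathbb F_2^{2d+1}$ share a nonzero vector.
- **(P2)** Every package has an even number of thin pieces. This follows by reducing the identity $\sum_{\text{pieces}}2^{d-\ell}=2^d$ modulo 2.

### 3.2 The Efficiency Bound

The key step is that two disjoint packages, one of them thick, can be mixed into a package whose utility exceeds their average utility.

**Lemma 2 (Mixing).** *Let $A$ and $B$ be disjoint packages, at least one of them thick, and let $p\ge0$. There is a package $C\subseteq A\cup B$ that meets both $A$ and $B$ and satisfies*
$$g(C)-p(C)\ \ge\ \frac{g(A)-p(A)}2+\frac{g(B)-p(B)}2+\frac\delta2 .$$

*Proof.* We draw $C$ at random. Replace each thick piece of $A$ and $B$ by the nonzero vectors of a uniformly random linear hyperplane of its subspace. From each of $A$ and $B$, keep a uniformly random half of the thin pieces, which is possible by (P2).

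By (P1), the resulting pieces lie in distinct regions. Each of $A$ and $B$ contributes weight $1/2$, so $C$ is a package that meets both.

Suppose that $A$ and $B$ together have $f\ge1$ thick pieces and $t$ thin pieces. Then $\#C=f+t/2\ge(\#A+\#B)/2+1/2$. Hence $g(C)\ge(g(A)+g(B))/2+\delta/2$ in every draw.

A nonzero vector of a $k$-dimensional space lies in a random hyperplane with probability $(2^{k-1}-1)/(2^k-1)<1/2$. An item of a thin piece is kept with probability $1/2$. Thus $\mathbb E\,p(C)\le(p(A)+p(B))/2$, and some draw costs at most this much. ∎

To cover supplementary bids as well, call a bundle *$Q$-demanded* by a bidder at $p$ if fewer than $Q$ bundles give her strictly higher utility. A clock bid is 1-demanded. The *profit-max* heuristic evaluated by Soumalias et al. (2024) adds each bidder's $Q$ best bundles at the final prices, and these are all $Q$-demanded.

**Theorem 1 (Impossibility).** *Consider $n$ bidders with $|v_i(S)-\bar v(S)|<\delta/4$ for all $i$ and $S$. Let $p^1,p^2,\dots$ be finitely many price vectors, and let $Q_1,Q_2,\dots$ be positive integers with sum $K$. Let $a$ be a feasible allocation in which every winner's bundle is $Q_r$-demanded by her at $p^r$ for some $r$. Then*
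$$\frac{V(a)}{V(a^*)}\ \le\ 2^{-d}+(1-2^{-d})\frac Kn+2\varepsilon .$$

*Proof.* For each bidder with $\bar v(a_i)>0$, choose a package $A_i\subseteq a_i$ with $g(A_i)=\bar v(a_i)$. Assign her to an index $r$ as in the statement. The chosen packages are pairwise disjoint.

We claim that at most $Q_r$ bidders assigned to $r$ have thick packages. Suppose that there are $Q_r+1$ such bidders. Write $p=p^r$, and let $i$ minimize $g(A_i)-p(A_i)$ among them. For each of the other $Q_r$ bidders $j$, Lemma 2 gives a package $C_j\subseteq A_i\cup A_j$ with
$$v_i(C_j)-p(C_j)>g(C_j)-p(C_j)-\tfrac\delta4\ge g(A_i)-p(A_i)+\tfrac\delta4>v_i(a_i)-p(a_i).$$
The packages $C_j$ are distinct, because $C_j$ meets $A_j$ and no other $C_{j'}$ does. So $a_i$ is not $Q_r$-demanded, a contradiction.

Let $n_1$ and $n_2$ be the numbers of thick and thin chosen packages. The claim gives $n_1\le K$. A thin package uses $2^d$ regions, so (P1) gives $n_1+2^dn_2\le n$. Therefore
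$$V(a)\le(1+\varepsilon)(n_1+n_2)+n\delta/4\le2^{-d}n+(1-2^{-d})K+2\varepsilon n.$$
Giving each bidder a whole region shows that $V(a^*)\ge n$. ∎

The profiles in Theorem 1 form a set with nonempty interior, so the result does not depend on ties.

**Example 1 (Fano Planes).** For $d=1$, each region is a Fano plane with seven items. A bidder wants either a whole plane or, slightly more, one line from each of two planes. With $\varepsilon=1/400$, reaching 99% efficiency takes at least $0.97n$ rounds. The auctioneer must spend almost one round per bidder.

Larger $d$ makes thin packages more wasteful but leaves room for fewer regions. Balancing these two effects gives the cube root.

**Corollary 1.** *For all $1\le K\le m$, we have $E_1(K,m)\le5(K/m)^{1/3}$.*

*Proof.* Let $R=(m/K)^{1/3}$. We may assume $R>5$. Choose $d$ with $z=2^d/R\in(1/2,1]$. Since $m\ge R^3\ge2\cdot4^d$, the number $n=\lfloor m/(2\cdot4^d)\rfloor$ is at least $m/4^{d+1}$. Use $n$ regions, let $v_i=\bar v$, and make the remaining items worthless. Theorem 1 with all $Q_r=1$ and $\varepsilon\to0$ gives
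$$E_1(K,m)\le2^{-d}+K/n\le(1/z+4z^2)/R\le5/R.\qquad∎$$

## 4 Demand Query Generation with Perfect Predictions

In this section, again with $c=1$, we show that the exponent $1/3$ cannot be improved. We first describe what one round achieves in a submarket. We then show how to combine rounds run on many overlapping submarkets.

### 4.1 One Round in a Submarket

The *resources* $\operatorname{res}(a)$ of an allocation are its winners together with its allocated items. The union of $Z$ many 1-elicitable allocations with pairwise disjoint resources is $Z$-elicitable.

The next lemma combines (1) with the standard square-root rounding for set packing (see, e.g., Lavi and Swamy 2011 for its use in auctions).

**Lemma 3 (One Round).** *Let $L\ge1$, and let $a'$ be feasible with $|\operatorname{res}(a')|\le L^2$. There is a random 1-elicitable allocation $a$ such that $\operatorname{res}(a)\subseteq\operatorname{res}(a')$, each resource is used with probability at most $1/L$, and $\mathbb E\,V(a)\ge V(a')/(8L)$.*

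*Proof.* Let $\lambda$ be optimal for the LP on the winners and allocated items of $a'$. Its value is at least $V(a')$. Represent each pair $(i,S)$ with $S\neq\emptyset$ and $\lambda_{i,S}>0$ by the set $B=\{i\}\cup S\subseteq\operatorname{res}(a')$, and write $\lambda_B=\lambda_{i,S}$. Every resource $u$ has $\sum_{B\ni u}\lambda_B\le1$. Hence the sets with $|B|>L$ have total mass at most $L$.

Toss a fair coin. On heads, select at most one set with $|B|>L$, choosing $B$ with probability $\lambda_B/L$. On tails, mark each set with $|B|\le L$ independently with probability $\lambda_B/(2L)$, and select the marked sets that meet no other marked set. By a union bound, a marked set is selected with probability at least $1/2$.

Overall, every $B$ is selected with probability between $\lambda_B/(8L)$ and $\lambda_B/L$. The selected sets are disjoint, and by (1) they form a 1-elicitable allocation. ∎

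### 4.2 Combining Rounds

Applying Lemma 3 to about $K$ disjoint submarkets only gives efficiency $\Omega(\sqrt{K/m})$. To do better, we cut the market into blocks of size at most $s$ and run each round on a random set of $s$ blocks. Such a round uses at most one resource per block in expectation. The following lemma shows that a block can take part in order $\sqrt s$ of these rounds without conflicts.

**Lemma 4 (Packing).** *Let $\sigma\ge2$ be an integer and $s=\sigma^2$. Let $\Omega_1,\dots,\Omega_q$ be disjoint sets of size at most $s$. Assume $q\ge k^2s^3$, where $k=\lceil\log_2(4q^3)\rceil$.*

*Consider finitely many outcomes $e$ with probabilities $\pi_e$. Each outcome specifies an $s$-element set $G_e\subseteq\{1,\dots,q\}$ and a set $A_e\subseteq\bigcup_{b\in G_e}\Omega_b$. Assume that $G_e$ is uniformly distributed and that $\Pr[u\in A_e\mid G_e]\le1/s$ for every element $u$.*

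*Then there is a random set $H$ of outcomes whose sets $A_e$ are nonempty and pairwise disjoint, such that every $e$ with $A_e\ne\emptyset$ satisfies*
$$\frac{\omega_e}3\le\Pr[e\in H]\le\omega_e,\qquad\text{where }\ \omega_e=\frac{q\,\pi_e}{108\,\sigma}.$$

*Proof.* See Appendix B. ∎

The lemma allows arbitrary correlations within $A_e$. This matters because we have no control over the LP solutions of the submarkets.

**Theorem 2 (Efficiency Guarantee).** *For all $1\le K\le m$, we have $E_1(K,m)\ge\frac1{32}\sqrt{K/m}$. If in addition $K\ge m^{5/8}\log_2m$, then*
$$E_1(K,m)\ \ge\ \frac1{2500}\Big(\frac Km\Big)^{1/3}.$$

*Proof.* Fix a market and a number $s\in[1,m]$. Start with the sets $\{i\}\cup a_i^*$, one for each winner of $a^*$. Their total size is at most $2m$. Merge two sets as long as their union has size at most $s$. Afterwards, any two sets have total size above $s$, so there are at most $q=\lceil4m/s\rceil$ sets. Call those of size at most $s$ *blocks*. The others are *oversized*. Each oversized set belongs to a single winner, so one round elicits its full value.

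*The square-root bound.* Take $s=m/K$, so that $q=4K$. Spend one round on each oversized set, and apply Lemma 3 with $L=\sqrt s$ to each block. This gives a $4K$-elicitable allocation with welfare at least $V(a^*)/(8\sqrt s)$. Now apply (2).

*The cube-root bound.* Let $R=(m/K)^{1/3}$. If $R<4$, the first bound is at least $1/(64R)$, and we are done. Otherwise, take $\sigma=\lfloor R/2\rfloor\in[R/3,R/2]$ and $s=\sigma^2$. Then
$$4m/s\le q\le\min\{m,5m/s\},\qquad q/K\le45R.$$
The assumption on $K$ gives $R^8\le m/\log_2^2m$. Also, $k=\lceil\log_2(4q^3)\rceil\le6\log_2m$. Hence $k^2s^4\le36m/256$, and so $q\ge k^2s^3$.

Add empty blocks until there are exactly $q$ blocks. Let $w$ be the part of $V(a^*)$ contributed by winners in blocks. Draw a uniformly random set $G$ of $s$ blocks, and apply Lemma 3 with $L=s$ to the restriction of $a^*$ to these blocks. This produces a random outcome $e=(G_e,a^e)$ with
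$$\sum_e\pi_eV(a^e)\ge\frac1{8s}\cdot\frac sq\,w=\frac w{8q}.$$

Lemma 4 applies with $A_e=\operatorname{res}(a^e)$. The union of the allocations $a^e$ with $e\in H$ is $|H|$-elicitable. Its expected welfare is at least $w/(2592\sigma)$, and $\mathbb E|H|\le q/(108\sigma)$. Taking expectations in (2) gives
$$w\le(2592\sigma+24q/K)\,V_K.$$
For the oversized sets, (2) gives $V(a^*)-w\le(1+q/K)V_K$. Adding the two inequalities,
$$V(a^*)\le(2593\sigma+25q/K)\,V_K\le2500\,R\,V_K.\qquad∎$$

**Corollary 2 (Round Complexity).** *For $m^{-1/9}\le\eta\le1$, the least $K$ with $E_1(K,m)\ge\eta$ is $\Theta(\eta^3m)$.*

*Proof.* Corollary 1 gives $K\ge\eta^3m/125$. Conversely, $K=\lceil(2500\eta)^3m\rceil$ is at least $2500^3m^{2/3}\ge m^{5/8}\log_2m$. If $K\le m$, apply Theorem 2. Otherwise, use $E_1(m,m)=1$. ∎

## 5 Multiset Domains

In this section, $c\ge2$. Since copies of an item share one price, some bundles are never demanded, as Soumalias et al. (2025) observed. We determine the resulting worst-case loss. It turns out that one well-chosen round already matches the worst-case efficiency of unlimited rounds up to a constant factor.

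**Theorem 3 (Multiset Efficiency).** *Let $c\ge2$, $K\in\mathbb N\cup\{\infty\}$ and $\mu=\min\{m,\sqrt{cm}\}$. Then*
$$\frac1{12\mu}\le E_c(K,m)\le\frac{12}\mu .$$
*If $c>m$, then moreover*
$$\frac1{m+1}\le E_c(K,m)\le\frac c{c-m}\cdot\frac1{m+1}.$$

*Proof.* **Guarantees.** We use one round. A basic optimal solution of the LP for the whole market has at most $n+m$ positive variables. So at most $m$ bidders use more than one bundle. The bundles of the other bidders together form one feasible allocation. Each exceptional bidder, alone with her most valuable bundle in the support, forms another. These at most $m+1$ allocations are 1-elicitable by (1), and their welfares sum to at least $V(a^*)$. Thus $E_c(1,m)\ge1/(m+1)$.

Next, solve the LP with full supply for the at most $cm$ winners of $a^*$. Distinguish the copies, and spread the mass of each bundle uniformly over all ways of choosing its copies. Each copy then has load at most 1, and there are at most $2cm$ resources. The rounding in Lemma 3 gives $E_c(1,m)\ge1/(8\sqrt{2cm})$. Together, the two estimates prove both lower bounds.

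**Impossibility.** Let $0<\alpha<1$. Suppose that we have nonzero bundles $x_i,y_i$ for $n$ bidders such that:

- $\alpha y_i\le x_i\le y_i$ for every $i$;
- the $x_i$ are jointly feasible;
- no two $y_i$ are jointly feasible.

Let $v_i(z)=1/\alpha+\varepsilon$ if $z\ge y_i$. Otherwise, let $v_i(z)=1$ if $z\ge x_i$, and $v_i(z)=0$ if not. Then $V(a^*)\ge n$.

A bundle $z$ of value 1 is never demanded. If it were, then $1-\langle p,z\rangle\ge0$, and hence
$$v_i(y_i)-\langle p,y_i\rangle\ge\frac{1-\langle p,z\rangle}\alpha+\varepsilon>1-\langle p,z\rangle .$$
So an elicitable allocation gives positive value to at most one bidder. Letting $\varepsilon\to0$ shows that $E_c(K,m)\le1/(\alpha n)$. It remains to choose the bundles.

For $c>m$, take $n=m+1$. For $i\le m$, let $y_i$ contain $c$ copies of item $i$, and let $x_i$ contain $c-m$ copies of it. Both contain one copy of every other item. Let $x_{m+1}=y_{m+1}=(1,\dots,1)$. The three conditions hold with $\alpha=(c-m)/c$.

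For the bound $12/\mu$, we may assume $\mu>12$. Take $n=\lfloor\mu/3\rfloor\ge\mu/6$ and $h=\lfloor c/2\rfloor\ge c/3$. For each bidder $i$, split the other bidders into $\lceil(n-1)/h\rceil$ groups of size at most $h$, and create one item per group. Put $c$ copies of this item in $y_i$ and $c-h$ copies in $x_i$. For each member $j$ of the group, put one copy in both $x_j$ and $y_j$. This uses at most $3n^2/c+n\le m$ items, and the three conditions hold with $\alpha=1/2$. Hence $E_c(K,m)\le2/n\le12/\mu$. ∎

## 6 Conclusion

We have measured what a clock auction loses when learning is perfect. For general monotone values over $m$ items in unit supply, worst-case efficiency $\eta\ge m^{-1/9}$ takes $\Theta(\eta^3m)$ rounds. With identical copies, additional rounds improve the worst case by at most a constant factor. By contrast, a perfectly informed auctioneer reaches full efficiency by asking each bidder $i$ a single value query, for $a_i^*$. This supports hybrid designs such as that of Soumalias et al. (2025) for a reason that is independent of model quality.

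The case of few rounds in unit supply remains open. For $K=1$, our bounds are $\Omega(m^{-1/2})$ and $O(m^{-1/3})$.

# Appendix

## A Proof of Lemma 1

There are finitely many programs $\mathrm{LP}(\Gamma,y)$, and their feasible polytopes do not depend on the values. Two distinct vertices of such a polytope differ in some $\lambda_{i,x}$ with $x\ne0$. They therefore have equal objective values only on a hyperplane of value profiles. Outside these finitely many hyperplanes, every program has a unique optimum.

Let $a$ be $K$-elicitable, and assign each winner to one round in which she demands her bundle. Let $\Gamma$ be the winners assigned to round $r$, and put $y=\sum_{i\in\Gamma}a_i$. The solution with $\lambda_{i,a_i}=1$ for all $i\in\Gamma$ is feasible for $\mathrm{LP}(\Gamma,y)$. Its value equals the dual value at $p^r$, so it is the unique optimum.

By strict complementarity (Goldman and Tucker 1956), a linear program with a finite optimum has an optimal primal-dual pair in which each primal variable is zero exactly when its dual constraint is slack. Let $p$ be the prices of such a pair. Then
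$$v_i(x)-\langle p,x\rangle<v_i(a_i)-\langle p,a_i\rangle\qquad\text{for all }i\in\Gamma\text{ and }x\ne a_i.$$
Replace $p^r$ by $p$, and do the same for every round. ∎

## B Proof of Lemma 4

We select outcomes by a random greedy process. Outcomes that remain available are reweighted so that their expected weights stay constant. A moment estimate then shows that the process is unlikely to become overloaded.

Throughout, $\rho=s/q$, and we discard all outcomes with $A_e=\emptyset$ without renormalizing $\pi$.

### B.1 Footprints

Call $e$ *heavy* at $b\in G_e$ if $|A_e\cap\Omega_b|>\sigma$, and *light* at $b$ otherwise. Introduce a new symbol $*_b$ for each block $b$. The *vertices* of block $b$ are $*_b$ and the elements of $\Omega_b$. We write $b(u)$ for the block of a vertex $u$.

The *footprint* $F_e$ consists of $A_e\cap\Omega_b$ for each $b$ at which $e$ is light, and of $*_b$ for each $b$ at which $e$ is heavy. It is nonempty. Put $\beta_u=1/\sigma$ for $u\in\Omega_b$, and $\beta_{*_b}=1$. Then
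$$\sum_{u\in F_e:\ b(u)=b}\beta_u\le1\qquad\text{for all }e\text{ and }b.\tag{3}$$

For weights $z=(z_e)$, a vertex $u$ and a set $J$ of blocks with $b(u)\notin J$, define
$$z(u,J)=\sum_{e:\ u\in F_e,\ J\subseteq G_e}z_e .$$
Under $\pi$, the set $G_e$ contains $J\cup\{b(u)\}$ with probability at most $\rho^{|J|+1}$. Given $G_e$, we have $u\in F_e$ with probability at most $\beta_u/\sigma$. For $u\in\Omega_b$, this is the hypothesis of the lemma. For $u=*_b$, it follows from Markov's inequality, since $\mathbb E\big[|A_e\cap\Omega_b|\ \big|\ G_e\big]\le1$. As $q\rho=\sigma^2$, we obtain
$$\omega(u,J)\le\beta_u\rho^{|J|}/108\qquad\text{for sets }J\text{ of every size}.\tag{4}$$

### B.2 The Process

We maintain multipliers $\xi_e^t\ge0$ and weights $Y_e^t=\omega_e\xi_e^t$. First, color each block *light* or *heavy* by an independent fair coin. Let $\xi_e^0=2^s$ if the type of $e$ agrees with the color at every block of $G_e$. Otherwise, let $\xi_e^0=0$.

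Put $T=q(\sigma+1)$. Call time $t$ *good* if
$$Y^t(u,J)\le\beta_u\rho^{|J|}/3\qquad\text{for all }u\text{ and all }J\not\ni b(u)\text{ with }|J|\le1.\tag{5}$$
For $t=0,\dots,T-1$, perform the following steps.

1. Let $z=Y^t$ if $t$ is good, and $z=0$ otherwise.
2. *Activate* each outcome $f$ independently with probability $1-\exp(-z_f/T)$. If exactly one outcome is activated, add it to $H$.
3. For a vertex set $F$, write $h(F)=\sum_{f:\,F_f\cap F\ne\emptyset}z_f$. If $F_e$ meets the footprint of an activated outcome, set $\xi_e^{t+1}=0$. Otherwise, set $\xi_e^{t+1}=\xi_e^t\exp(h(F_e)/T)$.

Given the past, a set $F$ avoids all activated footprints with probability exactly $\exp(-h(F)/T)$. Hence $\mathbb E\,\xi_e^t=1$ for all $e$ and $t$. Note also that $z$ always satisfies the bounds in (5).

An outcome with multiplier zero is never activated afterwards. So no outcome is added twice, and the members of $H$ agree with the coloring and have disjoint footprints. Their sets $A_e$ are then disjoint too. Indeed, suppose that two members share an element of $\Omega_b$. If $b$ is colored light, this element lies in both footprints. If $b$ is colored heavy, $*_b$ does.

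### B.3 Moment Bounds

**Lemma 5 (Joint Moments).** *Let $e_0,\dots,e_k$ be outcomes, with repetitions allowed. For $j\ge1$, put $I_j=G_{e_0}\cup\dots\cup G_{e_{j-1}}$ and $o_j=|G_{e_j}\cap I_j|$. Let $o=\sum_{j=1}^ko_j$. Then, for all $t\le T$,*
$$\mathbb E\prod_{j=0}^k\xi^t_{e_j}\le2\cdot3^{o}.$$

*Proof.* The outcomes involve $(k+1)s-o$ distinct blocks. Thus the expectation at time 0 is at most $2^{o}$. One step multiplies the product, in conditional expectation, by $\exp(\Delta/T)$, where
$$\Delta=\sum_{j=0}^kh(F_{e_j})-h\Big(\bigcup_{j=0}^kF_{e_j}\Big)=\sum_{j=1}^k\Delta_j .$$
Here $\Delta_j$ is the total $z$-weight of the outcomes $f$ whose footprint meets both $F_{e_j}$ and $F_{e_0}\cup\dots\cup F_{e_{j-1}}$.

Such an $f$ has a vertex $u\in F_f\cap F_{e_j}$. The outcomes with $b(u)\in I_j$ have total weight at most $o_j/3$, by (3) and (5). If $b(u)\notin I_j$, then $G_f$ also contains a block $b'\in I_j$, so $f$ is counted in $z(u,\{b'\})$. These outcomes have total weight at most
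$$\sum_{u\in F_{e_j}}|I_j|\,\beta_u\rho/3\le ks^2\rho/3 .$$
Since $k^2s^2\rho=k^2s^3/q\le1$, we always have $\Delta\le(o+1)/3$. After at most $T$ steps, the expectation is therefore at most $2^{o}\exp((o+1)/3)\le2\cdot3^{o}$. ∎

**Lemma 6 (Good Times).** *For every outcome $e$ and every $t\le T$, we have $\mathbb E\big[\xi_e^t\,\mathbf 1\{t\text{ is good}\}\big]\ge1/2$.*

*Proof.* Fix a pair $(u,J)$ as in (5). Let $I$ be any set of at most $ks$ blocks, and put $I'=I\setminus(J\cup\{b(u)\})$. For every outcome $f$,
$$3^{|G_f\cap I|}\le9\cdot3^{|G_f\cap I'|}=9\sum_{J'\subseteq G_f\cap I'}2^{|J'|}.$$
We have $2\rho ks\le2/(ks)\le1/2$, and so $(1+2\rho)^{ks}\le2$. With (4), this gives
$$\sum_{f:\ u\in F_f,\ J\subseteq G_f}\omega_f\,3^{|G_f\cap I|}\le9\sum_{J'\subseteq I'}2^{|J'|}\,\omega(u,J\cup J')\le\frac{\beta_u\rho^{|J|}}{12}(1+2\rho)^{ks}\le\frac{\beta_u\rho^{|J|}}6.\tag{6}$$

Expand $Y^t(u,J)^k$ as a sum over $e_1,\dots,e_k$, and apply Lemma 5 with $e_0=e$. Sum over $e_k$ first, then over $e_{k-1}$, and so on, using (6) with $I=I_j$ for the sum over $e_j$. This yields
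$$\mathbb E\big[\xi_e^t\,Y^t(u,J)^k\big]\le2\big(\beta_u\rho^{|J|}/6\big)^k.$$
Consequently,
$$\mathbb E\big[\xi_e^t\,\mathbf 1\{(u,J)\text{ violates (5)}\}\big]\le2\cdot2^{-k}.$$
There are at most $q(s+1)\cdot q\le q^3$ pairs $(u,J)$, and $2^k\ge4q^3$. Thus $\mathbb E\big[\xi_e^t\,\mathbf 1\{t\text{ is not good}\}\big]\le1/2$. The claim follows from $\mathbb E\,\xi_e^t=1$. ∎

### B.4 Selection Probabilities

Footprints are nonempty, so at every step $\sum_fz_f\le\sum_u\beta_u/3\le T/3$. Given the past, the probability that $e$ is the only activated outcome is
$$\big(\exp(z_e/T)-1\big)\exp\Big(-\sum_fz_f/T\Big)\ \ge\ \frac{z_e}T\exp(-1/3)\ \ge\ \frac{2z_e}{3T}.$$
This probability is also at most $1-\exp(-z_e/T)\le z_e/T$.

By Lemma 6 and $\mathbb E\,\xi_e^t=1$, we have $\omega_e/2\le\mathbb E\,z_e\le\omega_e$ at every step. Since $e$ is added at most once, summing over the $T$ steps gives
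$$\omega_e/3\le\Pr[e\in H]\le\omega_e .$$
This proves Lemma 4. ∎
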